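# An Entropy Law for the Output Ripple of Ideal Parallel Buck Converters with Mismatched Inductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaged model of $m$ parallel buck converters, Casimir functions separate current distribution from voltage regulation. This paper determines how accurately the separation can be realized by switches that commute at a bounded rate. Components are ideal and exactly known, inductances are independent with bounded densities, and duty cycles stay away from 0 and 1. With probability tending to one as $m$ grows, the smallest steady-state voltage error is then $2^{-S+o(m)}$, where $S$ is the sum of the binary entropies of the duty cycles. A load-independent feedback, based on exhaustive search, approaches this exponent while keeping every flux within a band, independent of $m$, around its optimal value. By contrast, for most common duty cycles, interleaved PWM reduces the ripple only polynomially, whatever the phase shifts. With series resistances whose time constants are spread over an interval, the best ripple current of a clocked modulator is no longer exponentially small, but it still decays faster than any power of $m$.

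## I. Introduction

High-current power supplies are commonly built from many converters feeding one bus. This arrangement has two attractions. The load current can be distributed so as to reduce losses, and the switching ripples of the branches can be made to cancel at the output.

The main difficulty is that the same switches govern both the distribution and the output. A geometric decomposition of these two dynamics was developed in [2], and it avoids making one control loop slower than the other. Kreiss et al. [1] related it to Casimir functions and split the circuit into two independent subsystems: one equivalent buck converter and $m-1$ integrators. Control allocation for this circuit is studied in [3]. All these designs use the averaged model, so one frequency separation remains, namely between the switching and everything else.

At a finite switching rate, the commutations that keep the Casimir functions bounded also disturb the output. The classical remedy is to interleave the pulse width modulation (PWM) carriers [4]. Mismatch between branches is then a defect, whose effect is reduced by optimizing the phase shifts [5], [6].

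In this paper, mismatch is used as a resource. In the coordinates of [1], the source of the equivalent buck converter has $m+1$ levels if the branches are identical, but generically $2^m$ levels if they are not. The Casimir functions restrict how these levels can be used, and we show that entropy measures this restriction exactly on the exponential scale.

Several ingredients have precedents. Subset sums of random numbers are exponentially dense [7]–[9], and component mismatch has been used to refine the static resolution of data converters [10]. These results concern one unconstrained choice of a subset. Here a new subset is needed at every clock tick, forever, within a family that depends on the weights and on all earlier choices. Feeding back the accumulated usage error of each element comes from mismatch-shaping converters [11]. Sigma-delta modulation can be exponentially accurate in the oversampling ratio [12], whereas our clock is fixed.

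The contributions are the following. Items 1) to 3) concern ideal components, and all achievability results require known, independently distributed inductances with bounded densities and large $m$.

1) For most voltage references, no switching law with a bounded commutation rate and bounded fluxes has an error below $2^{-S}$, up to a polynomial factor (Theorem 1).

2) For every $\eta>0$, a clocked modulator reproduces any duty-cycle sequence that stays away from 0 and 1, with an output disturbance of at most $2^{-S+\eta m}$ and branch ripples bounded independently of $m$ (Theorem 2). This gives a feedback that matches the exponent of the lower bound up to $\eta$ (Theorem 3).

3) For a constant common duty cycle, exponential decay is possible with one pulse per carrier period and branch ripples arbitrarily close to those of PWM (Theorem 4). For most duty cycles, no choice of phase shifts achieves this (Proposition 1).

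4) With series resistances and well-spread time constants, the best ripple current of a clocked modulator lies between $\exp(-8\sqrt{m\ln m})$ and $\exp(-cm^{1/7})$ (Theorem 5).

Section II states the problem and Section III isolates the ripple by a change of coordinates. Lower bounds are proved in Section IV and the controller is designed in Section V. Section VI discusses robustness.

*Notation:* $|U|$ is the cardinality of a finite set or the Lebesgue measure of a set of reals. The symbols $c,c_1$ and the constants in $O(\cdot)$ are positive and independent of $m$, and $c$ may change from line to line. We write $h(x)=-x\log_2x-(1-x)\log_2(1-x)$ and $S(d)=\sum_kh(d_k)$.

## II. Problem statement

Consider $m$ synchronous buck converters sharing a capacitor $C$ and a load $R$. With fluxes $\varphi_k$, output voltage $v$ and switch positions $s_k\in\{0,1\}$, the circuit obeys

$$\dot\varphi_k=-v+E_ks_k,\qquad C\dot v=\sum_{k=1}^m\frac{\varphi_k}{L_k}-\frac vR. \tag{1}$$

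Until Section VI, components are ideal, as in [1], and the controller knows $E_k$ and $L_k$. No averaging is performed.

The unit of time is one clock period, called a tick. The other units are chosen so that

$$E_k\in[E_-,1],\qquad a_k:=E_k/L_k\in[\alpha,1].$$

The reference $v_r$ lies in an interval $\mathcal V$ on which $d_k^r:=v_r/E_k\in[2\delta,1-2\delta]$ for all $k$. We put $S_r:=S(d^r)$. The positive numbers $E_-,\alpha,\delta,R,C$ do not depend on $m$. The equivalent inductance $L_{\rm eq}:=(\sum_k1/L_k)^{-1}$ therefore lies between $E_-/m$ and $1/(\alpha m)$.

The secondary objective is given by the optimal flux vector $\varphi^\star(I)$ for each total current $I$, so that $\sum_k\varphi_k^\star(I)/L_k=I$. We assume that $\varphi^\star$ is Lipschitz for the norm $\|\cdot\|_\infty$, uniformly in $m$. For the quadratic losses considered in [1], this map is affine.

A piecewise constant signal $s(t)$ is *admissible* if it keeps the fluxes bounded and has at most $mt+o(t)$ commutations in $[0,t]$. It need not be clocked, periodic or causal.

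*Problem 1.* Find the smallest error
$$e:=\limsup_{t\to\infty}|v(t)-v_r|$$
allowed by admissible signals. Approach it, from every initial state, by a feedback that does not use $R$ and that brings each flux within a distance of $\varphi_k^\star(v_r/R)$ that is independent of $m$.

Mismatch is modelled as follows. It may be arbitrarily small, provided that it does not shrink with $m$.

**Assumption 1.** The $E_k$ are deterministic. The $a_k\in[\alpha,1]$ are independent random variables with densities bounded by a constant $M$.

Probabilities refer to this single draw of the components. The controllers are deterministic.

The methods of [4]–[6] address the ripple by choosing one phase shift per converter. The strategy below instead selects the whole vector $s$ at every tick.

## III. Change of coordinates

### A. Separation of the ripple

For a duty-cycle signal $d(t)$, define the accumulated switching error and the *ripple current* by

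$$z(t):=\int_0^t(s-d)\,dt',\qquad y(t):=a^\top z(t). \tag{2}$$

**Lemma 1.** The variables $\hat\varphi_k:=\varphi_k-E_kz_k$ and $\hat I:=\sum_k\hat\varphi_k/L_k$ satisfy

$$\dot{\hat\varphi}_k=-v+E_kd_k,\qquad C\dot v=\hat I-\frac vR+y. \tag{3}$$

If $L_{\rm eq}a^\top d(t)\equiv v_r$ and $m$ is large, then $e\le4R\limsup|y|$.

*Proof.* Substitution in (1) gives (3). Under the additional hypothesis, $L_{\rm eq}\dot{\hat I}=v_r-v$. Hence $v-v_r$ is the voltage of a parallel RLC circuit driven by the current $y$. For large $m$ we have $L_{\rm eq}<4R^2C$, and the impulse response is
$$C^{-1}e^{-\zeta t}\big(\cos\omega_0t-(\zeta/\omega_0)\sin\omega_0t\big),$$
with $\zeta=1/(2RC)$ and some $\omega_0>0$. Its modulus is at most $C^{-1}(1+\zeta t)e^{-\zeta t}$, whose integral is $4R$. ∎

### B. Circuit theory interpretation

The Casimir functions of [1] are linear combinations of flux differences. They form the state of a subsystem $\Sigma_{\mathcal C}$, while total current and voltage form the equivalent buck converter $\Sigma_Q$. For the switched model, $\Sigma_Q$ reads

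$$L_{\rm eq}C\ddot v+\frac{L_{\rm eq}}R\dot v+v=u(s):=L_{\rm eq}a^\top s. \tag{4}$$

Its source levels are thus scaled subset sums of the $a_k$.

By (3), the switched circuit is exactly the averaged circuit with one additional current source $y$ across the capacitor. This identity holds for any load. Problem 1 therefore leads to two tasks: keeping $z$ bounded, for $\Sigma_{\mathcal C}$, and making the single number $a^\top z$ very small, for $\Sigma_Q$.

## IV. Limits on performance

### A. Interleaved PWM

**Proposition 1.** Let all converters use PWM with period $N$, common duty cycle $D$ and arbitrary phase shifts. For $D$ outside a set of measure at most $16/m$, and for every $a\in[\alpha,1]^m$,
$$\sup|y|\ge\frac{\alpha N}{\pi^2m^3}.$$

*Proof.* We use the Fejér kernel argument for power sums [13]. Let pulse $k$ start at time $N\psi_k$, and put $\mu_j=\sum_ka_ke^{-2\pi ij\psi_k}$. For $j\ne0$, the $j$-th Fourier coefficient of $y$ has modulus $N|\mu_j\sin\pi jD|/(2\pi^2j^2)$. The Fejér kernel is nonnegative, so
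$$\sum_{|j|<2m}\Big(1-\frac{|j|}{2m}\Big)|\mu_j|^2\ge2m\sum_ka_k^2\ge2\mu_0^2 .$$
Hence $\sum_{0<|j|\le2m}|\mu_j|^2\ge\alpha^2m^2$.

Outside a set of measure at most $\sum_{j\le2m}2j^2/m^4\le16/m$, we have $\operatorname{dist}(jD,\mathbb Z)\ge j^2/m^4$ for $1\le j\le2m$. Then $|\sin\pi jD|/j^2\ge2/m^4$, and Parseval's identity gives the result. ∎

### B. Arbitrary switching

The next bound adapts the counting argument of source coding [14].

**Theorem 1.** For every $a\in[\alpha,1]^m$ there is a set $\mathcal N\subset\mathcal V$ of measure $O(1/m)$ such that, for $v_r\in\mathcal V\setminus\mathcal N$, every admissible signal satisfies
$$e\ge c\,m^{-6}\,2^{-S_r}.$$
Under Assumption 1, each fixed $v_r\in\mathcal V$ belongs to $\mathcal N$ with probability $O(1/m)$.

*Proof.* For $w\in\mathcal V$, let $\pi_w$ be the product law on $\{0,1\}^m$ with means $w/E_k$. Define
$$\mathcal N:=\{w\in\mathcal V:\ |u(s)-w|\le\pi_w(s)/m^2\text{ for some }s\}.$$
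Cut $\mathcal V$ into $m$ equal cells. Since $|\partial_w\ln\pi_w(s)|=O(m)$, each $\pi_w(s)$ varies by a bounded factor on a cell. Summing over $s$ shows that $\mathcal N$ meets each cell in measure $O(m^{-2})$. Thus $|\mathcal N|=O(1/m)$.

For fixed $v_r$, we have $u(s)-v_r=L_{\rm eq}a^\top(s-d^r)$, with $L_{\rm eq}\ge E_-/m$. Under Assumption 1, $a^\top(s-d^r)$ has a density bounded by $M/(2\delta)$. Each $s$ therefore contributes $O(\pi_{v_r}(s)/m)$ to the probability that $v_r\in\mathcal N$. This proves the last claim.

Now let $v_r\notin\mathcal N$. We may assume $e\le c/m$ for a small constant $c$, since otherwise there is nothing to prove. The function $\ell(s):=-\log_2\pi_{v_r}(s)$ is nonnegative. It is affine in $s$ with bounded slopes, and its affine extension equals $S_r$ at $d^r$.

Since $\varphi_k$ is bounded, the time average of $s_k$ is asymptotically within $e/E_k$ of $d_k^r$. The time average of $\ell$ is thus eventually at most $S_r+1$. It follows that the times at which $\ell\le S_r+2$ have lower density at least
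$$1/(S_r+2)\ge1/(3m).$$
The maximal intervals of constancy of $s$ that are shorter than $\tau:=1/(4m^2)$ have upper density at most $1/(4m)$. Hence there are arbitrarily late intervals of length $\tau$ on which $s$ is constant and $\pi_{v_r}(s)\ge2^{-S_r-2}$.

On such an interval, integrate (4) against a rescaled smooth bump function of integral one. Integration by parts gives
$$2^{-S_r-2}m^{-2}\le|u(s)-v_r|\le O(\tau^{-2})\sup|v-v_r|,$$
with the supremum taken over the interval. Letting the interval go to infinity concludes the proof. ∎

## V. Control design

From now on, $s$ and $d$ are constant on each interval $[n,n+1)$. A *modulator* chooses $s(n)$ from $d(0),\dots,d(n)$. For a small parameter $\theta>0$, put
$$\gamma:=\theta^3,\qquad\kappa:=\frac{\delta}{2\gamma},\qquad\mathcal K:=\{z\in\mathbb R^m:\ \|z\|_\infty\le\kappa,\ \|z\|_2^2\le m\theta^{-4}\}.$$
The proposed modulator is the one-step rule

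$$s(n)\in\underset{s\in\{0,1\}^m}{\operatorname{argmin}}\ \big|a^\top(z(n)+s-d(n))\big|\quad\text{s.t.}\quad z(n)+s-d(n)\in\mathcal K. \tag{5}$$

The quadratic constraint prevents many converters from reaching the edge of the band together.

### A. Control of $\Sigma_{\mathcal C}$

We first show that the constraint in (5) leaves nearly $2^{S(d)}$ choices. A *menu* is a pair $(\mathcal R,\mathcal F)$, where $\mathcal R\subset\{1,\dots,m\}$ is called the reserve and $\mathcal F$ is a nonempty set of binary vectors vanishing on $\mathcal R$. A *completion* is a binary vector that agrees with some member of $\mathcal F$ outside $\mathcal R$. We write $a(\mathcal R)=\sum_{k\in\mathcal R}a_k$.

**Proposition 2.** Let $\eta>0$. There are $\theta,\beta>0$ and $m_1$, depending only on $(\eta,\alpha,\delta)$, and for each $m\ge m_1$ a fixed list of $e^{O(m)}$ menus, with the following property. For all $a\in[\alpha,1]^m$, $d\in[\delta,1-\delta]^m$ and $z\in\mathcal K$, some menu of the list satisfies, with $p:=d-\gamma z$:

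(a) $z+s-d\in\mathcal K$ for every completion $s$;

(b) $2\beta m\le a^\top(p-s)\le a(\mathcal R)-2\beta m$ for every $s\in\mathcal F$;

(c) $\log_2|\mathcal F|\ge S(d)-\eta m$.

*Proof.* We take $\theta$ small, and then $m$ large. Note that $p_k\in[\delta/2,1-\delta/2]$ and $\|z\|_1\le m\theta^{-2}$.

Call $k$ *forced* if $|z_k|>\kappa-1$. Since $\kappa\ge2$, there are at most $16\theta^2m/\delta^2$ forced indices. Let $\mathcal R$ consist of the $\lfloor\theta m/4\rfloor$ indices with smallest $|z_k|$. None of them is forced, and $\sum_{\mathcal R}|z_k|\le m/(4\theta)$.

Divide the remaining indices into at most $\nu$ classes, on each of which $a_k$ and $z_k$ vary by at most $\theta^2$. The number $\nu$ does not depend on $m$. Let $\mathcal F$ consist of the binary vectors that vanish on $\mathcal R$ and satisfy two conditions:

- at a forced index, $s_k=0$ if $z_k>0$, and $s_k=1$ otherwise;
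- each class contains exactly $\lfloor\sum_{\rm class}p_k\rfloor$ ones.

Such a menu is determined by a label for each index and a count for each class. It therefore belongs to a fixed list of at most $(\nu+3)^m(m+1)^\nu$ menus. Moreover, for $w=a$ or $w=z$,

$$\Big|\sum_{k\text{ in the classes}}w_k(s_k-p_k)\Big|\le\theta^2m+\nu\|w\|_\infty. \tag{6}$$

(a) Let $z^+=z+s-d$. A forced coordinate moves towards zero, and every coordinate moves by at most one. Hence $\|z^+\|_\infty\le\kappa$.

At a forced index, $z_k(s_k-d_k)\le-\delta|z_k|\le-\gamma z_k^2$. At any other index, $z_k(s_k-d_k)=-\gamma z_k^2+z_k(s_k-p_k)$. With (6), this gives
$$\|z^+\|_2^2\le(1-2\gamma)\|z\|_2^2+2\Big(\frac m{4\theta}+\theta^2m+\nu\kappa\Big)+m\le m\theta^{-4}-\frac{3m}{2\theta}+5m\le m\theta^{-4}.$$

(b) Put $\beta=\alpha\delta\theta/40$. Both $\sum_{\mathcal R}a_kp_k$ and $\sum_{\mathcal R}a_k(1-p_k)$ are at least $4\beta m$. By (6), $a^\top(p-s)$ differs from the first sum by at most
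$$16\theta^2m/\delta^2+\theta^2m+\nu\le2\beta m.$$

(c) Apply the bound $\binom lj\ge2^{lh(j/l)}/(l+1)$ and the concavity of $h$ in each class. This yields
$$\log_2|\mathcal F|\ge\sum_{k\text{ in the classes}}h(p_k)-O(\nu\log m).$$
At most $\theta m$ indices lie outside the classes. Also $\|p-d\|_1\le\theta m$, and $h$ is $\log_2(2/\delta)$-Lipschitz on $[\delta/2,1-\delta/2]$. The claim follows. ∎

### B. Control of the equivalent buck $\Sigma_Q$

The menu that occurs at a given tick depends on $a$ through the whole past. We therefore need an approximation result whose failure probability survives a union bound over all menus. As in [7], [9], the proof follows the measure of the set of attainable sums as the weights are revealed.

**Proposition 3.** Let Assumption 1 hold and let $\beta>0$. There is $c>0$ such that, for all large $m$, every fixed menu $(\mathcal R,\mathcal F)$ and every fixed $b\in\mathbb R$, the following implication holds with probability at least $1-m^{-cm}$. If

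$$\beta m\le b-a^\top s\le a(\mathcal R)-\beta m\quad\text{for all }s\in\mathcal F, \tag{7}$$

then some completion $s$ satisfies $|a^\top s-b|\le1/|\mathcal F|$.

*Proof.* We may assume $|\mathcal R|\ge2\beta m$, since (7) fails otherwise. Put
$$q=m^{2/3},\qquad\omega=m^{-1/8},\qquad r=\lfloor\beta m/3\rfloor,\qquad\epsilon=\frac{2^{-q}}{M|\mathcal F|}.$$
Since $M\ge1$, we have $\epsilon\le1/|\mathcal F|$. Split $\mathcal R$ into three fixed parts $\mathcal R_1,\mathcal R_2,\mathcal R_3$ with $|\mathcal R_1|=|\mathcal R_3|=r$.

*Step 1: the sums over $\mathcal F$ are spread out.* For a nonempty $\mathcal G\subset\{0,1\}^j$ with $|\mathcal G|\le|\mathcal F|$, let
$$A_{\mathcal G}=\bigcup_{s\in\mathcal G}\Big(\sum_{k\le j}a_ks_k+[0,\epsilon]\Big).$$
We prove by induction on $j$ that

$$\mathbb E\,|A_{\mathcal G}|^{-q}\le2^j(\epsilon|\mathcal G|)^{-q}. \tag{8}$$

The case $j=0$ is trivial. For $j\ge1$, split $\mathcal G$ according to its last coordinate into $\mathcal G_0,\mathcal G_1\subset\{0,1\}^{j-1}$. If one part is empty, (8) follows from the induction hypothesis by translation.

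Otherwise, put $l_i=|A_{\mathcal G_i}|$ and $l=l_0+l_1\le2^{-q}/M$. Then $|A_{\mathcal G}|=l(1-X)$, where
$$X=|A_{\mathcal G_0}\cap(A_{\mathcal G_1}+a_j)|/l\in[0,1/2].$$
Given $a_1,\dots,a_{j-1}$, Fubini's theorem bounds the mean of $X$ by $Ml_0l_1/l\le2^{-q}/4$. By convexity, $(1-X)^{-q}\le1+2^{q+1}X$. The conditional mean of $|A_{\mathcal G}|^{-q}$ is therefore at most $2l^{-q}$.

With $f_i=|\mathcal G_i|/|\mathcal G|$, Jensen's inequality gives $l^{-q}\le\sum_if_i(l_i/f_i)^{-q}$. Taking expectations and using the induction hypothesis proves (8).

By Markov's inequality, $|A_{\mathcal F}|\ge4^{-q}/M$ except with probability $2^{m-q^2}$. The set $A_{\mathcal F}$ does not depend on the reserve weights.

*Step 2: $\mathcal R_1$ nearly fills an interval.* Call a set *full* if it covers some interval of length 2 up to measure at most $2\omega$. Let $U$ be a finite union of bounded intervals, of positive measure, that is not full. The function
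$$\Phi(t)=|(U+t)\setminus U|/|U|$$
is continuous, even and subadditive, and $\Phi(0)=0$. Moreover,
$$\int_0^2\Phi(t)\,dt=\frac1{|U|}\int_U\big|[x,x+2]\setminus U\big|\,dx>2\omega.$$
For each integer $0\le i\le1/(3\omega)$, there is thus $t_i\in[0,2]$ with $\Phi(t_i)=3i\omega^2$.

Let $Z=\{t\in[0,1]:\Phi(t)\le\omega^2\}$. If $Z+t_i$ meets $Z+t_j$, subadditivity gives $|\Phi(t_i)-\Phi(t_j)|\le2\omega^2$, so $i=j$. These translates are therefore disjoint subsets of $[0,3]$, and $|Z|\le9\omega$.

Start from $U=A_{\mathcal F}$ and replace $U$ by $U\cup(U+a_k)$ for each $k\in\mathcal R_1$ in turn. Say that a step *stalls* if $U$ is not full and its measure grows by a factor of at most $1+\omega^2$. Given the past, a stall has probability at most $9M\omega$.

Since $U\subset[0,m+1]$, on the event of Step 1 at most $O(q/\omega^2)=O(m^{11/12})<r/2$ steps have a larger growth factor. If the final set is not full, at least $r/2$ steps have stalled. This has probability at most $2^r(9M\omega)^{r/2}$.

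*Step 3: $\mathcal R_2$ and $\mathcal R_3$ reach the target.* Let $[x,x+2]$ be the leftmost interval for which the final set $U$ is full. It contains a point of $U$, which lies in $a^\top s+[0,r+1]$ for some $s\in\mathcal F$. For large $m$, (7) thus implies

$$2\le b-x\le a(\mathcal R_2). \tag{9}$$

Condition on all weights outside $\mathcal R_3$ and suppose that (9) holds. The partial sums of the weights of $\mathcal R_2$ increase by steps of at most one. One of them, say $\sigma$, therefore satisfies $b-\sigma\in[x+1,x+2]$.

The $r$ points $b-\sigma-a_k$, $k\in\mathcal R_3$, are independent and lie in $[x,x+2]$. They all miss $U$ with probability at most $(2M\omega)^r$. If one of them lies in $U$, then $b$ is within $\epsilon$ of $a^\top s$ for a completion $s$.

The three failure probabilities add up to at most $m^{-cm}$. ∎

### C. Separation without averaging

**Theorem 2.** Let Assumption 1 hold, $0<\delta<1/2$ and $0<\eta<h(\delta)$. There are $\theta>0$, depending only on $(\eta,\alpha,\delta)$, and $c>0$ such that the following holds for large $m$ with probability at least $1-m^{-cm}$. For every sequence $d(n)\in[\delta,1-\delta]^m$, rule (5) is feasible at every tick, and

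$$\|z(t)\|_\infty\le\kappa\quad(t\ge0),\qquad|y(n+1)|\le2^{-S(d(n))+\eta m}\quad(n\ge0). \tag{10}$$

Since $y(0)=0$ and $y$ is affine between ticks, (10) bounds $y$ at all times.

*Proof.* Apply Proposition 2 with $\eta/2$. Then apply Proposition 3 to every listed menu and every $b\in2^{-m}\mathbb Z\cap[0,m]$. There are $e^{O(m)}$ cases, so all the implications hold together with probability at least $1-m^{-cm}$.

Suppose that $z=z(n)\in\mathcal K$ and $|a^\top z|\le1$, as is true for $n=0$. Take the menu given by Proposition 2 for $d=d(n)$. Let $b$ be a multiple of $2^{-m}$ nearest to $a^\top(d-z)$. Then $|b-a^\top p|\le2\le\beta m$. Property (b) gives (7), and in particular $b\in[0,m]$.

Some completion $s$ therefore satisfies
$$|a^\top(z+s-d)|\le2^{-m}+1/|\mathcal F|\le2^{-S(d)+\eta m}\le1,$$
where (c) was used. By (a), this completion is feasible in (5). The minimizer does at least as well, and the induction continues. ∎

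*Remark (Closed-loop use).* One event covers all duty-cycle sequences. The sequence may thus be produced by any feedback, and may depend on $a$ and on past switch positions.

*Remark (Role of mismatch).* For identical converters with common duty cycle $D$, every modulator has $|y(n+1)-y(n)|\ge\alpha\operatorname{dist}(mD,\mathbb Z)$. Hence Assumption 1 cannot simply be dropped.

### D. Solution of Problem 1

We drive the modulator with a law that acts on the Casimir functions only. With $\lambda_0:=\delta E_-$, compute at each tick

$$g=\varphi^\star(\hat I)-\hat\varphi,\qquad\lambda=\frac g{\max(1,\|g\|_\infty/\lambda_0)},\qquad d_k=\frac{v_r+\lambda_k}{E_k}. \tag{11}$$

This law uses neither $R$ nor $C$.

**Theorem 3.** Let Assumption 1 hold, $v_r\in\mathcal V$ and $\eta>0$. There is $\theta$, independent of $m$, such that both of the following hold with probability $1-O(1/m)$.

(i) Every admissible signal has $e\ge c\,m^{-6}2^{-S_r}$.

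(ii) From every initial state of (1), the feedback (5), (11) produces an admissible signal with
$$e\le2^{-S_r+\eta m},\qquad\limsup_{t\to\infty}\|\varphi(t)-\varphi^\star(v_r/R)\|_\infty\le\kappa+1.$$

*Proof.* Item (i) is Theorem 1. For (ii), assume without loss of generality that $\eta<h(\delta)$, and apply Theorem 2 with $\eta/2$.

Law (11) gives $d\in[\delta,1-\delta]^m$. It also gives $\sum_k\lambda_k/L_k=0$, that is, $L_{\rm eq}a^\top d=v_r$. Put $\epsilon_0=2^{-mh(\delta)/2}$. Then (10) gives $|y|\le\epsilon_0$, and Lemma 1 gives $e=O(\epsilon_0)$.

We have $\dot{\hat\varphi}_k=v_r-v+\lambda_k$ and $L_{\rm eq}\dot{\hat I}=v_r-v$. Since $\varphi^\star$ is Lipschitz,
$$\|g(n+1)\|_\infty\le\max(\|g(n)\|_\infty-\lambda_0,0)+O(m)\sup_{[n,n+1]}|v-v_r|.$$
For large $m$, the last term is eventually below $\lambda_0/2$. Hence $\limsup\|g\|_\infty=O(m\epsilon_0)$, and the same bound holds for $\lambda$.

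Consequently $S(d(n))\ge S_r-1$ for large $n$. A second use of (10) and Lemma 1 gives
$$e\le8R\,2^{-S_r+\eta m/2}\le2^{-S_r+\eta m}.$$

Finally, $\hat I$ and $\hat\varphi$ eventually vary by $O(m\epsilon_0)$ over a tick. Integrating the capacitor equation in (3) over a tick gives $\limsup|\hat I-v_r/R|=O(m\epsilon_0)$. Thus $\hat\varphi$ ends within $O(m\epsilon_0)$ of $\varphi^\star(v_r/R)$, and $\|\varphi-\hat\varphi\|_\infty\le\kappa$. The signal is clocked and the fluxes are bounded, so it is admissible. ∎

*Remark (Entropy law).* With equal sources and $D=v_r/E_k$, the optimal error is $2^{-mh(D)+o(m)}$ in probability. On the exponential scale, each additional converter divides the error by 2 when $D=1/2$, and by about 1.75 when $D=1/4$.

### E. Fixed-frequency operation

Approaching the optimal exponent in Theorem 3 uses a wide flux band. If any positive exponent is acceptable, each branch can operate almost exactly as under PWM. Recall that under PWM with period $N$, each $z_k$ has peak-to-peak amplitude $ND(1-D)$.

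**Theorem 4.** Let Assumption 1 hold and let $d_k\equiv D\in(0,1)$. Fix an integer $N$ such that $ND=n_0+f$, with an integer $1\le n_0\le N-2$ and $f\in[1/4,3/4]$. With probability tending to one as $m\to\infty$, there is a clocked signal such that:

- each converter turns on exactly every $N$ ticks and stays on for $n_0$ or $n_0+1$ ticks;
- each $z_k$ has peak-to-peak amplitude at most $ND(1-D)+\kappa_0$, where $\kappa_0$ depends only on $\alpha$;
- $\sup|y|\le2^{-cm}$, where $c>0$ may depend on $N$.

For every $D$ there are arbitrarily large such $N$. The relative increase in branch ripple can therefore be made arbitrarily small.

*Proof.* The failure probability in Theorem 2 allows a union bound over all subsets of at least $\alpha m/(2N)$ converters. We may thus use that theorem on each such subset, both with $\delta=1/N$, $\eta=h(1/N)/2$ and with $\delta=1/4$, $\eta=1/2$.

We first form $N$ groups. For $j=0,\dots,N-2$, run one tick of (5) on the converters not yet assigned, from $z=0$ and with duty cycle $1/(N-j)$. Those that are switched on form group $j$, and those left at the end form group $N-1$. By induction, every group weight $W_j$ is within $2^{-cm}$ of $\bar W=\sum_ka_k/N$. In particular, all subsets involved have the required size.

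Let $\bar s_j$ be the $N$-periodic signal equal to 1 on ticks $j,\dots,j+n_0-1$, to $f$ on tick $j+n_0$, and to 0 on the other ticks, modulo $N$. Group $j$ follows $\bar s_j$, except on the ticks where $\bar s_j=f$. On these it applies the successive outputs $\sigma_k$ of its own modulator (5), fed with the constant duty cycle $f$.

The integral of $\bar s_j-D$ is periodic, with peak-to-peak amplitude at most $ND(1-D)$. The accumulated sums of $\sigma_k-f$ are bounded by $\kappa$. This proves the first two items, with $\kappa_0=2\kappa$.

Since $\sum_j(\bar s_j-D)\equiv0$, the periodic parts contribute $\sum_j(W_j-\bar W)\int_0^t(\bar s_j-D)$ to $y$. This is at most $N^22^{-cm}$ in modulus. Each of the $N$ modulators contributes an exponentially small term by (10). ∎

## VI. Discussions about robustness

### A. Series resistances

It is observed in [1] that series resistances destroy the Casimir functions. We now measure their effect on the ripple. Add $-\rho_k\varphi_k$ to the first equation of (1), where $1/\rho_k$ is the time constant of branch $k$. Define

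$$\dot x_k=-\rho_kx_k+s_k-d_k,\qquad x(0)=0,\qquad y:=a^\top x. \tag{12}$$

As in Lemma 1, the variables $\varphi_k-E_kx_k$ obey the lossy averaged model, with the current source $y$ across the capacitor.

If all $\rho_k$ are equal, $y$ is obtained from $a^\top z$ by a filter of peak gain at most 2. The exponential bound of Theorem 2 then survives. The situation changes when the time constants are spread.

**Assumption 2.** The $\rho_k$ are deterministic. For constants $0<\rho_-<\rho_+$, the sequence $\rho_-,\rho_1,\dots,\rho_m,\rho_+$ is increasing, with consecutive gaps between $m^{-3}$ and $m^{-9/10}$.

A sorted uniform sample satisfies this condition with probability tending to one.

**Theorem 5.** Under Assumptions 1 and 2, the ripple current (12) has both of the following properties with probability tending to one.

(i) Every clocked signal that keeps $z$ bounded, for a constant $d\in[\delta,1-\delta]^m$, has $\limsup|y|\ge\exp(-8\sqrt{m\ln m})$.

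(ii) There is a modulator such that $\sup_t\|z(t)\|_\infty=O(1)$ and $\sup|y|\le\exp(-cm^{1/7})$ for every sequence $d(n)\in[\delta,1-\delta]^m$.

Both parts use A. Markov's inequality: a polynomial of degree at most $j$ on an interval of length $l$ satisfies $\|P'\|_\infty\le2j^2\|P\|_\infty/l$.

*Proof of (i).* Put $\epsilon=\exp(-8\sqrt{m\ln m})$ and $J=\lceil\sqrt{m/\ln m}\rceil$. Since $z$ is bounded, commutations never stop. If (i) fails, there is thus a tick $n$ with $\Delta:=s(n)-s(n-1)\ne0$ and $|y|\le\epsilon$ on $[n-1,n+1]$.

Between ticks, $x_k^{(j+1)}=(-\rho_k)^j\dot x_k$ and $|\dot x_k|\le2$. On each side of $n$, the Taylor polynomial of $y$ of degree $m$ therefore has a remainder of at most $2m\rho_+^m/(m+1)!\le\epsilon$. By Markov's inequality, the one-sided derivatives of $y$ at $n$ of orders $1,\dots,J$ are at most $2\epsilon(2m^2)^J$ in modulus. Their jumps give
$$\Big|\sum_ka_k\Delta_k\rho_k^j\Big|\le4\epsilon(2m^2)^J,\qquad0\le j<J.$$

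Let $\mathcal I$ consist of the first $J$ indices in the support of $\Delta$, or of the whole support if it is smaller. Let $\Lambda_k$, $k\in\mathcal I$, be the Lagrange polynomials for the nodes $(\rho_k)_{k\in\mathcal I}$. The moduli of the coefficients of each one sum to at most $((1+\rho_+)m^3)^J$. For large $m$, this gives
$$\Big|a_k\Delta_k+\sum_{l\notin\mathcal I}a_l\Delta_l\Lambda_k(\rho_l)\Big|\le\epsilon m^{6J},\qquad k\in\mathcal I.$$

If $\mathcal I$ is the whole support, this contradicts $a_k\ge\alpha$. Otherwise, for fixed $\Delta$ and given the weights outside $\mathcal I$, it has probability at most $(2M\epsilon m^{6J})^J=e^{-(2-o(1))m}$. There are at most $3^m$ vectors $\Delta$, and $\ln3<2$. ∎

*Proof of (ii).* Write $\rho_k=\bar\rho(1-\vartheta\xi_k)$, where $\bar\rho=(\rho_-+\rho_+)/2$ and $\vartheta=(\rho_+-\rho_-)/(2\bar\rho)<1$. The points $\xi_k\in[-1,1]$ are monotone in $k$. With $J=\lfloor m^{1/7}\rfloor$, define
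$$\langle w,P\rangle=\sum_ka_kw_kP(\xi_k),\qquad\|w\|_*=\sup\{|\langle w,P\rangle|:\ \deg P<J,\ \|P\|_\infty\le1\},$$
where polynomial norms are taken on $[-1,1]$.

*Step 1: reduction.* It suffices to maintain $\|z\|_\infty\le\kappa$ and $\|z\|_*\le e^{-J}$ at the ticks, and hence between them. Indeed, let $F$ denote causal convolution with $\bar\rho e^{-\bar\rho t}$, which has peak gain one. Laplace transforms give
$$x_k=(1-F)\sum_{j\ge0}(\vartheta\xi_kF)^jz_k .$$
Treating $j<J$ and $j\ge J$ separately yields $\sup|y|\le2(e^{-J}+m\kappa\vartheta^J)/(1-\vartheta)$.

*Step 2: coarse choice.* Take the constants of Proposition 2 for $\eta=1$, and fix an integer $G\ge\max(m_1,1/\beta)$. Divide the indices into consecutive blocks of sizes between $G$ and $2G$. We keep each block of $z$ in the set $\mathcal K$ of the corresponding dimension.

At each tick, process the blocks in order and build a vector $\tilde s$. In block $B$, take the menu of Proposition 2 and any member of its family. Give one reserve index $k_B$ the provisional value $1/2$. By (b), the other reserve bits can be set so that the running sum of $a_k(\tilde s_k-p_k)$ lies in $[-1,1]$ at the end of the block.

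All running sums are then bounded by $2G+1$. A polynomial of degree less than $J$ has total variation at most $2(J-1)\|P\|_\infty$. Summation by parts shows that
$$w:=z+\tilde s-d=(1-\gamma)z+\tilde s-p$$
satisfies $\|w\|_*\le c_1J$, with $c_1=4G+3$.

Replacing each provisional value by 0 or 1 changes $w_{k_B}$ by $\pm1/2$ and gives the next state $z^+$. By (a), every choice keeps the blocks in their sets $\mathcal K$. It remains to find a choice with $\|z^+\|_*\le e^{-J}$.

*Step 3: fine choice.* We use a Fourier argument in the spirit of [15]. Let $P=\sum_{j<J}b_jT_j$, where the $T_j$ are the Chebyshev polynomials and the $b_j$ are independent centered Gaussian variables of standard deviation $e^{2J}$.

The Chebyshev coefficients of any polynomial have a sum of squares at most twice its squared supremum norm. Hence $\|z^+\|_*^2\le2\sum_j\langle z^+,T_j\rangle^2$, and

$$\mathbb E_P\cos\langle z^+,P\rangle\le\exp\big(-e^{4J}\|z^+\|_*^2/4\big). \tag{13}$$

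The average of the left side over all choices is
$$\Psi=\mathbb E_P\Big[\cos\langle w,P\rangle\prod_B\cos\big(a_{k_B}P(\xi_{k_B})/2\big)\Big].$$

When $\|P\|_\infty\le1/(c_1J)$, all factors are positive. When all $|b_j|\le m^{-2}$, their product is at least $1/2$, and this event has probability at least $4e^{-3J^2}$ for large $m$. Thus $\Psi\ge2e^{-3J^2}-Y$, where
$$Y=\mathbb E_P\Big[\mathbf 1_{\|P\|_\infty>1/(c_1J)}\prod_B\max_{k\in B}\big|\cos(a_kP(\xi_k)/2)\big|\Big].$$
The number $Y$ depends on $a$, but not on the state or on the indices $k_B$.

Fix $P$ with $\|P\|_\infty>1/(c_1J)$. By Markov's inequality, $|P|\ge1/(2c_1J)$ on an interval of length $1/(2J^2)$. By Assumption 2, this interval contains at least $cm^{9/10}/J^2$ whole blocks.

For an index $k$ in such a block, the density bound gives $\mathbb P(|\sin(a_kP(\xi_k)/2)|\le t)=O(Jt)$. Take $t$ to be a small multiple of $1/J$. With probability at least $1/2$, all these sines in the block then exceed $t$ in modulus. The maximum over the block therefore has mean at most $1-c/J^2$.

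The blocks are independent, so $\mathbb E_aY\le\exp(-cm^{9/10}/J^4)$. Since $J^6=o(m^{9/10})$, we have $Y\le e^{-3J^2}$ with probability tending to one.

On this event, $\Psi\ge e^{-3J^2}$ at every tick. By (13), some choice gives $\|z^+\|_*\le\sqrt{12}\,Je^{-2J}\le e^{-J}$. ∎

### B. Uncertainties on inductors

Consider again the lossless model, and suppose that (5) is run with estimated weights $\tilde a$ for which the conclusion of Theorem 2 holds. The bound on $z$ is unchanged, and
$$|a^\top z|\le|\tilde a^\top z|+\kappa\|a-\tilde a\|_1 .$$
Errors in the weights thus add a term to the ripple current that does not accumulate over time. However, this guarantee is exponentially small only if the weights are known with exponential accuracy.

## VII. Conclusion

For ideal, exactly known and randomly mismatched converters, the separation between current distribution and voltage regulation survives at a fixed switching rate, up to an error that is exponentially small in the number of branches. The optimal exponent is the entropy of the duty cycles. Series resistances with spread time constants remove the exponential rate for clocked modulators, but superpolynomial cancellation remains possible.

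These results are asymptotic limits of the model. The thresholds on $m$ in the proofs are far above the size of present converter banks, commutations are assumed to be exactly timed, and no experiment is reported.

Three questions remain open. First, rule (5) is a constrained subset-sum search, and the accuracy attainable in polynomial time is not determined here. Second, the best exponent for a prescribed flux band is unknown. Third, the two bounds of Theorem 5 do not match.

## References

[1] J. Kreiss, J.-F. Trégouët, D. Eberard, R. Delpoux, J.-Y. Gauthier and X. Lin-Shi, "Hamiltonian point of view on parallel interconnection of buck converters," extended version, arXiv:1912.07703, 2019.

[2] J.-F. Trégouët and R. Delpoux, "New framework for parallel interconnection of buck converters: Application to optimal current-sharing with constraints and unknown load," *Control Engineering Practice*, 2019.

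[3] J. Kreiss et al., "Optimal control allocation for the parallel interconnection of buck converters," *Control Engineering Practice*, 2021.

[4] D. J. Perreault and J. G. Kassakian, "Distributed interleaving of paralleled power converters," *IEEE Trans. Circuits and Systems I*, 1997.

[5] M. Schuck and R. C. N. Pilawa-Podgurski, "Ripple minimization through harmonic elimination in asymmetric interleaved multiphase DC-DC converters," *IEEE Trans. Power Electronics*, 2015.

[6] J. Poon, B. B. Johnson, S. V. Dhople and S. R. Sanders, "Minimum distortion point tracking," *IEEE Trans. Power Electronics*, 2020.

[7] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures and Algorithms*, vol. 12, pp. 51–62, 1998.

[8] C. Borgs, J. T. Chayes and B. Pittel, "Phase transition and finite-size scaling for the integer partitioning problem," *Random Structures and Algorithms*, vol. 19, pp. 247–288, 2001.

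[9] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale and L. Viennot, "Revisiting the random subset sum problem," arXiv:2204.13929, 2022.

[10] D. K. Luu, A. T. Nguyen and Z. Yang, "Achieving super-resolution with redundant sensing," arXiv:1805.04168, 2018.

[11] R. Schreier and B. Zhang, "Noise-shaped multibit D/A convertor employing unit elements," *Electronics Letters*, 1995.

[12] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Communications on Pure and Applied Mathematics*, 2003.

[13] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[15] R. Hoberg and T. Rothvoss, "A Fourier-analytic approach for the discrepancy of random set systems," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2019.
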